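# m-TERM ENTROPY ESTIMATION WITH UNBOUNDED POSITIVE COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $m$-term maximum entropy estimator has approximation error at most $C/m$, where the known values of $C$ grow with the coefficients of the log-density. We ask whether $C$ can be bounded using only the height of the density $p$. The answer is yes when the nonconstant Fourier coefficients of $\log p$ are nonnegative. In that case $m$ greedily chosen features determine the entropy to within $288(\log\|p\|_\infty)^2/m$, on the circle and on every other compact abelian group. The bound is optimal up to its numerical constant, and it fails without the sign condition. For ferromagnetic laws on $d$ bits with arbitrarily strong couplings, the worst-case number of correlations needed for entropy error $\varepsilon d$ is of order $d/\varepsilon$. We also give a sample-based estimator whose error bound does not grow with $m$.

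***Index Terms***— Maximum entropy, entropy estimation, greedy $m$-term approximation, positive definite functions

## 1. INTRODUCTION

The entropy of a density can be estimated by selecting $m$ features from a dictionary and maximizing entropy subject to their observed means. Behmardi, Raich and Hero [1] proposed brute-force and greedy estimators of this kind and applied them with trigonometric and polynomial features. The selection rule is also known as the minimax entropy principle [2, 3] (see [4] for a review). The method rests on an approximation bound $C/m$. In [1], $C$ is said to depend on $\|\log p\|_\infty$, and the error bounds also involve the $\ell_1$ norm of the coefficients. The general theory of greedy and regularized fitting uses the same norm [5, 6, 7]. For a smooth peak of width $\sigma$, both quantities can be of order $\sigma^{-2}$, while $R=\log\|p\|_\infty$ is only of order $\log(1/\sigma)$. Can $R$ take their place?

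Our main result is that it can when the features are positive definite and the coefficients are nonnegative. Greedy selection then has error $O(R^2/m)$, whatever the size and number of the coefficients. Other terms may be added, and only their $\ell_1$ norm enters the constant. With $n$ samples and $N$ positive definite features, we obtain the error $O(R\sqrt{\log N/n}+R^2/m)$.

The closest coefficient-free results that we know come from sparsification [8, 9]. Basu, Kothari, Meka and Tudose [10] proved that, on a finite abelian group $G$, any sum $\sum w_\chi(1-\operatorname{Re}\chi)$ with $w_\chi\ge0$ can be approximated pointwise within a factor $1+\varepsilon$ by $O(\varepsilon^{-2}\log|G|)$ reweighted terms. The direct consequence for entropy is an error $O(R\sqrt{\log|G|/m})$. We make no pointwise claim, but we improve this error to $O(R^2/m)$, where $R\le\log|G|$, and we allow infinite groups. Ferromagnets have also been sparsified for the purpose of sampling [11]. That sign constraints can replace regularization was shown for Gaussian models in [12], and sign-constrained binary models were studied in [13].

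## 2. PROBLEM FORMULATION

Let $G$ be a compact abelian group with uniform probability measure $dx$ and identity $0$. The main examples are $[0,1)$ with addition modulo one, and $\{\pm1\}^d$. The entropy of a density $q$ is $H(q)=-\int q\log q\,dx\le0$. For a bounded function $g$ and a probability measure $P$, put

$$Z(g)=\log\int e^g dx,\qquad p_g=e^{g-Z(g)},\qquad R(g)=\log\|p_g\|_\infty,\qquad J_P(g)=Z(g)-E_P[g].$$

The last three are unchanged when a constant is added to $g$, so we ignore such constants. Since $J_q(g)-H(q)$ is the Kullback–Leibler divergence $D(q\|p_g)$,

$$H(q)\le J_q(g),\quad\text{with equality for }q=p_g. \tag{1}$$

Let $\Phi$ be a dictionary of bounded measurable features. The best $m$-term entropy is

$$H_m(p)=\inf\{J_p(g): g\text{ is a real linear combination of at most }m\text{ features}\}.$$

We want to bound $H_m(p)-H(p)$, and to estimate $H(p)$ from the empirical distribution $\hat p$ of $n$ i.i.d. samples.

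Call a function *positive definite* if it equals $\sum_\chi c_\chi\operatorname{Re}\chi$, where $\chi$ runs over the characters of $G$, $c_\chi\ge0$ and $\sum c_\chi<\infty$. Examples are $\cos2\pi kx$ on the circle and $x_ix_j$ on $\{\pm1\}^d$. Let $\Phi_+$ be the set of positive definite features. Split a finite linear combination of features as

$$g=g_++h,\qquad g_+=\sum_k w_k\phi_k\quad(w_k\ge0,\ \phi_k\in\Phi_+),\qquad h=\sum_i\lambda_i\phi_i'\quad(\phi'_i\in\Phi). \tag{2}$$

Any such splitting may be used. Define

$$L=\sum_i|\lambda_i|(\sup\phi_i'-\inf\phi_i'),\qquad K(g)=12(1+L)R(g_+)+L. \tag{3}$$

We have $R(g_+)\le R(g)+L$, because $p_g\ge e^{-L}p_{g_+}$. Thus $K(g)$ is bounded in terms of $R(g)$ and $L$ alone. If $h=0$, then $K(g)=12R(g)$.

## 3. SOLUTION FRAMEWORK

All our upper bounds follow from one inequality. We state it first, apply it to the two estimators, and prove it in Section 3.3.

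### 3.1. An entropy bound from single features

Define the gain available at a density $q$ by

$$\gamma_P(q)=\min\Big\{1,\ \sup_{\phi\in\Phi,\ \beta\in\mathbb R}\big(\beta E_P[\phi]-\log E_q[e^{\beta\phi}]\big)\Big\}. \tag{4}$$

For $q=p_f$, the expression in parentheses is $J_P(f)-J_P(f+\beta\phi)$, the selection criterion of [3].

**Theorem 3.1** *For every probability measure $P$, every density $q$ and every $g$ as in (2),*

$$H(q)\le J_P(g)+K(g)\sqrt{\gamma_P(q)}. \tag{5}$$

*If $h=0$, the supremum in (4) may be restricted to $\phi\in\Phi_+$ and $\beta\ge0$, and $P$ may be any finite signed measure of mass one with $E_P[g]\le g(0)$.*

In words, if the entropy of $q$ is well above the value attained by some model, then a single feature already gives a substantial improvement. The usual argument bounds $E_P[g]-E_q[g]$ term by term, at a cost of $\sum w_k$. We instead replace each nonnegative term $w_k(\phi_k(0)-\phi_k)$ by a smoothly capped version. A correlation inequality shows that caps of small total height barely change $Z$.

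### 3.2. Estimators

#### 3.2.1. Brute-force $m$-term estimator

**Theorem 3.2** *If $p=p_g$ with $g$ as in (2), then*

$$0\le H_m(p)-H(p)\le \frac{2K(g)^2}{m+1}.$$

*If $\log p$ is a constant plus a positive definite function, and $\Phi$ contains the functions $\operatorname{Re}\chi$ that occur in it, then*

$$H_m(p)-H(p)\le\frac{288\,(\log\|p\|_\infty)^2}{m}. \tag{6}$$

We prove this in Section 3.2.2 by constructing the approximation greedily.

For estimation from samples, suppose that $\Phi=\Phi_+$ has $N$ elements. Fix $\delta\in(0,1)$, assume that $\eta=12\sqrt{\log(N/\delta)/n}$ is less than one, and put

$$T(g)=J_{\hat p}(g)+\eta R(g).$$

Let $\hat H_1^{(m)}$ be the infimum of $T$ over nonnegative combinations of at most $m$ features. This is the brute-force estimator of [1] with a sign constraint and a penalty on the peak height. It requires no knowledge of $p$.

**Theorem 3.3** *For every density $p$, with probability at least $1-\delta$, all nonnegative combinations $g$ satisfy $T(g)\ge H(p)$. In particular, $\hat H_1^{(m)}\ge H(p)$ for all $m$ simultaneously.*

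*Proof.* Let $s=\log(N/\delta)/n$ and fix $\phi$. For $\beta>0$, Markov's inequality bounds the probability of the event

$$E_{\hat p}[\phi]>\beta^{-1}\big(s+\log E_p[e^{\beta\phi}]\big)$$

by $e^{-ns}$. These events are totally ordered by their thresholds, so their union over $\beta$ obeys the same bound. A union bound over $\phi$ shows that, with probability at least $1-\delta$, the gain $\gamma_{\hat p}(p)$ restricted to $\beta\ge0$ is at most $s$. Now apply (5) with $q=p$ and $P=\hat p$. ∎

The estimate is therefore an upper confidence bound for the entropy, even when the model is wrong.

#### 3.2.2. Greedy $m$-term estimator

Set $g_0=0$. At step $l$, put $f_l=(1-\alpha_l)g_{l-1}$ and choose $g_l=f_l+\beta\phi$ so that

$$J_P(g_l)\le J_P(f_l)-\tfrac12\gamma_P(p_{f_l}). \tag{7}$$

Such a choice always exists, and an exact minimizer over $(\beta,\phi)$ qualifies. The recursion of [1] is the case $\alpha_l=1/l$.

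**Theorem 3.4** *For every $g$ as in (2),*

$$J_P(g_m)-J_P(g)\le\begin{cases}K(g)^2(1+\log m)/(2m),&\alpha_l=1/l,\\[2pt] 2K(g)^2/(m+1),&\alpha_l=2/(l+1).\end{cases}$$

*If $h=0$, the restricted steps and signed measures of Theorem 3.1 are allowed.*

*Proof.* Write $q=p_{f_l}$, $\gamma=\gamma_P(q)$, $K=K(g)$ and $e_l=J_P(g_l)-J_P(g)$. By (1),

$$Z(f_l)=(1-\alpha_l)E_q[g_{l-1}]+H(q)\le(1-\alpha_l)Z(g_{l-1})+\alpha_lH(q).$$

Hence $J_P(f_l)\le(1-\alpha_l)J_P(g_{l-1})+\alpha_lH(q)$. Together with (5) and (7), this gives

$$e_l\le(1-\alpha_l)e_{l-1}+\alpha_lK\sqrt\gamma-\gamma/2\le(1-\alpha_l)e_{l-1}+\alpha_l^2K^2/2.$$

We solve this recursion in the standard way [5, 6]. For $\alpha_l=1/l$, it reads $le_l\le(l-1)e_{l-1}+K^2/(2l)$. For $\alpha_l=2/(l+1)$, it implies $l(l+1)e_l\le(l-1)le_{l-1}+2K^2$. Summing over $l$ proves both claims. ∎

Only (7) was used. The second bound thus also covers the greedy algorithm in [4], which refits all coefficients for each candidate feature.

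*Proof of Theorem 3.2.* Take $P=p$, so that $J_P(g)=H(p)$. For (6), apply Theorem 3.4 with $g$ a partial sum of the series for $\log p$. These sums converge uniformly. Also, $R(g)=-\log\int e^{g-g(0)}$ increases as terms are added, so $K(g)\le12\log\|p\|_\infty$. ∎

To use the greedy method on samples, let $\delta_0$ be the unit mass at $0$. A nonnegative combination of features in $\Phi_+$ has its maximum at $0$, so

$$T(g)=(1-\eta)J_P(g),\qquad P=\frac{\hat p-\eta\delta_0}{1-\eta},\qquad E_P[g]\le g(0).$$

Run the recursion with this $P$, with $\beta\ge0$ and with $\alpha_l=2/(l+1)$. Set $\hat H_2^{(m)}=T(g_m)$.

**Corollary 3.5** *Let $p=p_g$, where $g$ is a nonnegative combination of the $N$ features in $\Phi=\Phi_+$, and let $R=\max\{1,\log\|p\|_\infty\}$. With probability at least $1-2\delta$, for all $m$,*

$$0\le\hat H_1^{(m)}-H(p)\le\hat H_2^{(m)}-H(p)\le15R\sqrt{\frac{\log(N/\delta)}n}+\frac{288R^2}m. \tag{8}$$

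*Proof.* The first inequality is Theorem 3.3, and the second holds by definition. Put $Y=(g(0)-g)/R\ge0$. Theorem 3.4 gives

$$\hat H_2^{(m)}\le T(g)+288R^2/m\le H(p)+R\,(E_{\hat p}[Y]-E_p[Y])+\eta R+288R^2/m.$$

Since $E_p[e^{RY}]=\|p\|_\infty\le e^R$, Jensen's inequality gives $E_p[e^Y]\le e$. For $t=\eta/12\le1$,

$$\log E_p[e^{t(Y-E_p[Y])}]\le E_p[e^{tY}-1-tY]\le t^2E_p[e^Y-1]\le2t^2.$$

By Markov's inequality, $E_{\hat p}[Y]-E_p[Y]>3t$ has probability at most $e^{-nt^2}\le\delta$. ∎

For fixed $R$ and polynomially many features, every $m\ge\sqrt n$ gives the rate $O(\sqrt{\log n/n})$ of [1], with no bound on the coefficients.

### 3.3. Proof of Theorem 3.1

Call $U$ an *energy* if $U=\phi(0)-\phi$ for some positive definite $\phi$. Energies are nonnegative and form a convex cone. Products and exponentials of positive definite functions are positive definite. Hence $e^{-U}$ is positive definite and $1-e^{-U}$ is an energy. Moreover, $R(-U)=-Z(-U)$ is increasing in $U$, and

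$$E_{p_{-U}}[U]=R(-U)+H(p_{-U})\le R(-U). \tag{9}$$

We start from Ginibre's inequality and include a proof, based on his argument, that covers every $G$.

**Lemma 3.6** (Ginibre [14]) *If $U,V,V'$ are energies, then $V$ and $V'$ have nonnegative covariance under $p_{-U}$.*

*Proof.* By uniform approximation, assume that only finitely many characters occur. First let $G$ be a torus, and write $c_k(x)=\cos(2\pi k\cdot x)$ and $s_k(x)=\sin(2\pi k\cdot x)$. Let $U=\sum_r a_r(1-c_r)$. The covariance of $c_k$ and $c_{k'}$ is a positive multiple of

$$\iint(c_k(x)-c_k(y))(c_{k'}(x)-c_{k'}(y))\,e^{\sum_r a_r(c_r(x)+c_r(y))}dx\,dy.$$

The substitution $x=u+v$, $y=u-v$ preserves the uniform measure. It turns the integrand into

$$4s_k(u)s_{k'}(u)s_k(v)s_{k'}(v)\,e^{2\sum_r a_rc_r(u)c_r(v)}.$$

Expanding the exponential writes the integral as a sum of squares.

In general, the characters that occur map $G$ onto a closed subgroup $G'$ of a torus, and the three energies extend to that torus. Let $U'$ be the sum of $1-c_k$ over a finite generating set of the annihilator of $G'$. Then $U'$ is $G'$-invariant and vanishes exactly on $G'$, so $p_{-tU'}$ converges weakly to the uniform measure on $G'$ as $t\to\infty$. Apply the torus case to $U+tU'$ and pass to the limit. ∎

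The main step bounds a high moment under $p_{-U}$ by a first moment under a flatter density.

**Lemma 3.7** *For energies $U,V$ and every odd positive integer $j$,*

$$\|V\|_{L^j(p_{-U})}\le2E_{p_{-U/j}}[V].$$

*Proof.* Let $f=p_{-U/j}$ and $a=E_f[V]$. The function $(a-V)f$ is real and even, and its Fourier series converges absolutely. Its coefficient at $\chi$ is $\operatorname{Cov}_f(V,1-\operatorname{Re}\chi)$, which is nonnegative by Lemma 3.6. So $(a-V)f$ is positive definite. Its $j$th power is then positive definite too, and has nonnegative integral.

Since $f^j$ is proportional to $p_{-U}$, we get $E_{p_{-U}}[(a-V)^j]\ge0$. As $j$ is odd and $V\ge0$,

$$E_{p_{-U}}[(V-a)_+^j]\le E_{p_{-U}}[(a-V)_+^j]\le a^j.$$

The claim follows from $V\le a+(V-a)_+$. ∎

In the next two lemmas, $U=\sum_kU_k$ is a finite sum of energies, $h$ is a measurable function with $\sup h-\inf h\le L$, and

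$$B=6(1+L)R(-U).$$

**Lemma 3.8** $\ \sum_k\|U_k\|_{L^2(p_{h-U})}\le B$.

*Proof.* Choose an odd $j\ge3$ with $L\le j\le L+3$. Since $p_{h-U}\le e^Lp_{-U}$, Lemma 3.7 and (9) give

$$\sum_k\|U_k\|_{L^2(p_{h-U})}\le e^{L/j}\sum_k\|U_k\|_{L^j(p_{-U})}\le2je^{L/j}E_{p_{-U/j}}[U/j]\le2je^{L/j}R(-U).$$

Finally, $e^u\le1+(e-1)u$ on $[0,1]$, so $2je^{L/j}\le2j+2(e-1)L\le6(1+L)$. ∎

This lemma plays the role that the bound on inverse edge strengths plays in [8]. We use it to choose the caps. For $\nu_k\ge0$, define the energy

$$U^\nu=\sum_k\nu_k\big(1-e^{-U_k/\nu_k}\big)\le U,$$

where a term with $\nu_k=0$ is zero.

**Lemma 3.9** *For every $\gamma>0$,*

$$W(\gamma):=\min_{\nu}\Big\{Z(h-U^\nu)+\gamma\sum_k\nu_k\Big\}\le Z(h-U)+2B\sqrt\gamma.$$

*Proof.* The objective is continuous and tends to infinity with $\sum\nu_k$, so it has a minimizer $\nu$. Let $\mu=p_{h-U^\nu}$. If $\nu_k>0$, the derivative in $\nu_k$ vanishes. With $u=U_k/\nu_k$, this gives

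$$\gamma=E_\mu[1-e^{-u}-ue^{-u}]\le E_\mu[(1-e^{-u})^2],$$

where we used $u\ge1-e^{-u}$. Take square roots, multiply by $\nu_k$ and sum. Lemma 3.8, applied to the summands of $U^\nu$, yields

$$\sqrt\gamma\sum_k\nu_k\le6(1+L)R(-U^\nu)\le B.$$

Using the same $\nu$ at any $\gamma'>\gamma$, we find

$$W(\gamma')-W(\gamma)\le B(\gamma'-\gamma)/\sqrt\gamma.$$

Summing over increasingly fine partitions of $[\gamma_0,\gamma]$ gives $W(\gamma)\le W(\gamma_0)+2B\sqrt\gamma$. As all $\nu_k\to\infty$, $U^\nu\to U$ uniformly. Hence $W(\gamma_0)\to Z(h-U)$ as $\gamma_0\downarrow0$. ∎

*Proof of Theorem 3.1.* We have $H(q)\le0$ and $J_P(g)\ge-R(g)\ge-R(g_+)-L\ge-K(g)$. This settles the case $\gamma_P(q)=1$.

Otherwise, fix $\gamma>\gamma_P(q)$. Put $U_k=w_k(\phi_k(0)-\phi_k)$, so that $g=h-U$ up to a constant, and take the minimizer $\nu$ of Lemma 3.9. For $\nu_k>0$, the inequality $1-z\le-\log z$ and (4) with $\beta=w_k/\nu_k\ge0$ give

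$$\nu_kE_q[1-e^{-U_k/\nu_k}]\le-\nu_k\log E_q[e^{-U_k/\nu_k}]\le E_P[U_k]+\gamma\nu_k.$$

For $\nu_k=0$, we need $E_P[U_k]\ge0$. This holds even for signed $P$, since otherwise letting $\beta\to+\infty$ in (4) would give $\gamma_P(q)=1$. Therefore

$$E_q[U^\nu]\le E_P[U]+\gamma\sum_k\nu_k.$$

Next, Hoeffding's lemma states that $\log E_q[e^{\beta\phi}]\le\beta E_q[\phi]+\beta^2(\sup\phi-\inf\phi)^2/8$. With (4), it gives $|E_P[\phi]-E_q[\phi]|\le(\sup\phi-\inf\phi)\sqrt\gamma$. Hence $|E_P[h]-E_q[h]|\le L\sqrt\gamma$. This step is not needed when $h=0$.

By (1) and Lemma 3.9,

$$
\begin{aligned}
H(q)&\le Z(h-U^\nu)+E_q[U^\nu]-E_q[h]\\
&\le W(\gamma)+E_P[U-h]+L\sqrt\gamma\\
&\le J_P(g)+(2B+L)\sqrt\gamma.
\end{aligned}
$$

Since $2B+L=K(g)$, letting $\gamma\downarrow\gamma_P(q)$ completes the proof. ∎

## 4. EXAMPLES

We examine the sharpness of (6) analytically in two settings. In each, given $m$ features, we construct a high-entropy density $q$ with the same $m$ means as $p$. By (1), every combination $g$ of those features then has $J_p(g)=J_q(g)\ge H(q)$.

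### 4.1. Synthetic densities

Let $G=[0,1)$ and let $\Phi$ consist of all $\cos2\pi kx$ and $\sin2\pi kx$. Suppose that $p\propto\exp\sum_{k\le N}w_k\cos2\pi kx$ with $w_k\ge0$. The corresponding energy is at most $2\pi^2N^2\|w\|_1x^2$ on $[-\frac12,\frac12]$. Integrating over the interval where this bound is at most one gives

$$\log\|p\|_\infty\le1+\tfrac12\log(1+5N^2\|w\|_1).$$

So (6) replaces the classical constant $O(\|w\|_1^2)$ by $O(\log^2(2+N\|w\|_1))$. The next result shows that (6) has the right order and that its sign condition cannot be dropped.

**Proposition 4.1**

*(a) For every $R>0$ and integer $m\ge R$, some density of the above form has $\log\|p\|_\infty\le R$ and $H_m(p)-H(p)\ge R^2/(50m)$.*

*(b) For every $m$, some smooth density has $\frac12\le p\le\frac32$ and $H_m(p)-H(p)\ge1/50$.*

*Proof.* (a) Let $w=R/(2m)\le\frac12$, and let $\rho_t$ be the density proportional to $e^{t\cos2\pi y}$. Since $\rho_t\ge e^{-1}$ for $0\le t\le w$,

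$$D:=-H(\rho_w)=\int_0^wt\operatorname{Var}_{\rho_t}(\cos2\pi y)\,dt\ge\frac{w^2}{4e}.$$

On the $2m$-dimensional torus, let $Y$ have density $f(y)=\prod_i\rho_w(y_i)$. Then $H(f)=-2mD$.

For a subgroup $\Lambda\subset\mathbb Z^{2m}$ of rank $r\le m$, let $f_\Lambda$ be the average of $f$ over translations by the annihilator of $\Lambda$. Its Fourier coefficients equal those of $f$ on $\Lambda$ and vanish elsewhere. If the rows of $A$ form a basis of $\Lambda$, then $-H(f_\Lambda)$ is the divergence of $AY$ from uniform. Choose $r$ independent columns of $A$ and condition on the other coordinates of $Y$. Then $AY$ is the image of $r$ coordinates under a map that preserves the uniform measure. Data processing and convexity give $-H(f_\Lambda)\le rD\le mD$.

We transfer this example to the circle. For a large integer $b$, set $\iota(x)=(x,bx,\dots,b^{2m-1}x)$ and $p\propto f\circ\iota$. By Jensen's inequality, $\log\|p\|_\infty\le2mw=R$. The frequency map $z\mapsto\sum_iz_ib^{i-1}$ is injective on the box $Q=\{z\in\mathbb Z^{2m}:\|z\|_\infty<b/2\}$. Given $m$ features, let $S$ consist of their frequencies, the negatives of these, and zero. The points of $Q$ that map into $S$ generate a subgroup $\Lambda$ of rank at most $m$.

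Let $b\to\infty$. The Fourier mass of $f$ outside $Q$ tends to zero. Hence the coefficients of $p$ and $f_\Lambda\circ\iota$ on $S$ differ by $o(1)$ in total, uniformly in $S$. Since $f_\Lambda\ge\min f>0$, correcting these coefficients gives a density $q$ with the required means and with $\|q-f_\Lambda\circ\iota\|_\infty=o(1)$.

The image of $dx$ under $\iota$ converges weakly to the uniform measure, and the functions $f_\Lambda\log f_\Lambda$ are uniformly bounded and equicontinuous. Therefore $H(q)=H(f_\Lambda)+o(1)$ uniformly in $S$, and $H(p)=H(f)+o(1)$. It follows that

$$H_m(p)-H(p)\ge mD-o(1)\ge\frac{R^2}{16em}-o(1),$$

which exceeds $R^2/(50m)$ for large $b$.

(b) For $N$ a power of two, the Rudin–Shapiro signs $s_k=\pm1$ satisfy $|\sum_{k=1}^Ns_ke^{2\pi ikx}|\le\sqrt{2N}$ for all $x$ [15]. Let

$$p=1+(8N)^{-1/2}\sum_{k=1}^Ns_k\cos2\pi kx.$$

Then $\frac12\le p\le\frac32$ and $-H(p)\ge\frac13\int(p-1)^2=\frac1{48}$. Given $m$ features, obtain $q$ by keeping only the constant and the terms at their frequencies. For $8N\ge m^2$, this is a density with the required means, and $-H(q)\le\int(q-1)^2\le m/(16N)$. Take $N$ large. ∎

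### 4.2. A network of binary sensors

Let $G=\{\pm1\}^d$, so that $H$ is the Shannon entropy minus $d\log2$. A *ferromagnetic* law has the form

$$p\propto\exp\sum_Sw_S\prod_{i\in S}x_i,\qquad w_S\ge0.$$

Every density on $G$ is at most $2^d$. If $\Phi$ contains the products that occur in $p$, then (6) gives

$$H_m(p)-H(p)\le139\,d^2/m, \tag{10}$$

for interactions of any order and strength. Thus $O(d/\varepsilon)$ greedily chosen correlations determine the entropy per sensor to within $\varepsilon$. The direct use of sparsifiers [9, 10] gives $O(d/\varepsilon^2)$. The order in (10) is optimal already for pairwise interactions.

**Proposition 4.2** *Let $\Phi=\{x_ix_j:i<j\}$ and $d\le m\le d^2/100$. Some pairwise ferromagnetic law has $H_m(p)-H(p)\ge10^{-4}d^2/m$.*

*Proof.* Take a regular graph on $d$ vertices with even degree $\Delta=2\lceil16m/d\rceil\le34m/d<d$. It has at least $16m$ edges. Let $A$ be its adjacency matrix, let $M$ be the sum of $x_ix_j$ over its edges, and set $p=p_{wM}$ with $w=1/(5\Delta)$.

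Fisher's inequality [16] bounds a pair correlation under $p_{tM}$ by the sum of $(\tanh t)^{\text{length}}$ over self-avoiding paths joining the pair. For $0\le t\le w$ and $i\ne j$, the correlations therefore satisfy

$$0\le r_{ij}\le\sum_{l\ge1}w^l(A^l)_{ij}\le\tfrac54w,\qquad\sum_{j\ne i}r_{ij}\le\tfrac14.$$

Each edge term thus has variance at least $15/16$, and the covariances are nonnegative by Lemma 3.6. Hence

$$-H(p)=\int_0^wt\operatorname{Var}_{p_{tM}}(M)\,dt\ge\tfrac{15}2mw^2.$$

Now take $t=w$ and any $m$ pairs. Let $C$ be the symmetric matrix with entries $\sin(\pi r_{ij}/2)$ on these pairs and zero elsewhere. Its operator norm is at most $\pi/8<1/2$. Let $q$ be the law of the signs of a $\mathcal N(0,I+C)$ vector. By the Gaussian arcsine formula, $E_q[x_ix_j]=\frac2\pi\arcsin C_{ij}=r_{ij}$ on the chosen pairs. Data processing gives

$$-H(q)\le-\tfrac12\log\det(I+C)\le\tfrac12\operatorname{tr}C^2\le m(5\pi w/8)^2\le4mw^2.$$

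So $H_m(p)-H(p)\ge\frac72mw^2$, and the claim follows from $w\ge d/(170m)$. ∎

## 5. CONCLUSION

For positive definite log-densities, the worst-case $m$-term entropy error has order $R^2/m$ when $m\ge R$, where $R$ is the logarithm of the peak height. Greedy selection attains this order. The same underlying inequality gives a sample-based estimator that needs neither a coefficient bound nor early stopping. Questions that remain include: i) the best dependence on $L$ in (3), ii) the sharp sampling error for a given dictionary, and iii) nonabelian groups, where our proof of Lemma 3.6 does not apply.
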